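# Low-rank matrix regression at the tangent-space rate under arbitrary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments designed to learn a low-rank matrix quickly use very uneven measurements, so their analysis needs error bounds that depend on the inputs actually played. Wagenmaker et al. (2024) stated such a bound for least squares over a nuclear-norm ball whose radius is the norm of the unknown matrix. It has a Cramér–Rao term on the tangent space and a second term that grows with the input energy off that space. We remove both the dependence on this energy and the need to know the radius. Our estimator is computed by semidefinite programming and uses no information about the matrix. Its squared error is at most the Cramér–Rao bound plus an additive logarithmic correction, times $C/(1-\mu^2)$, where $\mu$ measures the correlation between tangent and normal directions. There is no condition on signal strength, and the guarantee is never worse than the earlier bound by more than an absolute constant. We prove that the factor $1/(1-\mu^2)$ and a logarithmic correction are necessary, and we extend the guarantee to undersampled designs with $\mu=1$. We also show that the nuclear-norm estimator can be polynomially worse, and can violate the bound stated for it.

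## 1 Introduction

Many experiments probe an unknown low-rank matrix with inputs chosen by the experimenter. One example is mapping the causal connectivity of a neural population by photostimulation [1]. Good inputs favor the directions that matter for the matrix at hand, and are therefore far from isotropic. To compare candidate inputs, one needs to know what accuracy each of them allows at that matrix.

A natural benchmark is the Cramér–Rao bound $\operatorname{tr}S$, where $S$ is the inverse Fisher information on the tangent space of the rank-$r$ matrices [2]. Wagenmaker et al. [1, Theorem 1] stated a finite-sample bound in terms of $\operatorname{tr}S$ for a nuclear-norm estimator. It has three limitations. The estimator must be given the exact nuclear norm of the truth. The bound has a second term, which grows without limit as the inputs become *more* informative off the tangent space. Finally, in squared error the first term carries a factor $(1-\mu)^{-2}$, and $\mu=1$ for generic undersampled designs.

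Here we construct an estimator which, under the same hypotheses and with $d=d_1+d_2$, satisfies
$$
\|\widehat\Theta-\Theta_\star\|_F^2\ \lesssim\ \frac{\operatorname{tr}S+\|S\|_{\rm op}\big(r\log^3\frac{ed}{r}+\log\frac d\delta\big)}{1-\mu^2}
\tag{1.1}
$$
with probability at least $1-\delta$. It needs only the inputs, the responses and $\delta$. Theorem 1 gives a sharper form of (1.1) and shows that the error is always within a constant factor of the bound of [1], or smaller. Theorem 2 replaces $\mu<1$ by a weaker condition that allows undersampling. Theorem 3 is a lower bound for all estimators. Theorem 4 shows that the estimator had to change: on some designs the nuclear-norm estimator has squared error at least of order $d^2$, while ours has $O(d)$.

The difficulty is that the tangent space is unknown and the noise off it may be arbitrarily large. Since we assume nothing about the singular values of $\Theta_\star$, the tangent space need not even be estimable. We therefore never try to recover it. We keep our iterates on subspaces that are certified to be about as well measured as the true ones, and show that this is enough to halve the error at each step.

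## 2 Related Work

**Low-Rank Recovery under Global Conditions.** The standard theory of nuclear-norm methods assumes a restricted isometry or restricted eigenvalue condition over all low-rank matrices [3, 4]; see [5] for recent sharp thresholds. Such bounds are governed by the worst-measured low-rank direction. That the unweighted nuclear norm can behave badly under uneven sampling was observed for matrix completion in [6].

**Design-Dependent Bounds.** The closest work is [1], recalled in Section 3. Jang, Zhang and Jun [7] obtain operator-norm bounds from the largest row and column variances of the unregularized estimate, and [8] extends this to generalized linear models. Zheng, Jedra and Proutière [9] treat vector regression, with bounds in terms of the smallest eigenvalues of the input covariance. In the linear model these three bounds require a full-rank input covariance and do not depend on the singular subspaces of $\Theta_\star$. They do allow non-Gaussian noise, which we do not. Section 4.1 compares the rates.

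**Techniques.** We borrow the following tools:

- approximate inverses of the design [10], here obtained by classical spectral cut-off;
- the splitting of a Gaussian observation into independent copies [11];
- tangent-space steps [12] and approximate projections [13];
- semidefinite relaxations of projectors [14] and of rank [15];
- selection by pairwise tests, as in $\rho$-estimation [16].

The noise analysis uses the moment bounds of [17, 18]. Subtracting a multiple of its variance from a random matrix is familiar from matrix martingales [19].

## 3 Preliminaries

Let $\Theta_\star\in\mathbb R^{d_1\times d_2}$ have rank $r\ge1$. For fixed inputs $\varphi_1,\dots,\varphi_N$, we observe
$$
z=\Phi\Theta_\star+\eta,\qquad (\Phi X)_n=\langle\varphi_n,X\rangle,\qquad \eta\sim\mathcal N(0,I_N).
$$

**Notation.** Let $d=d_1+d_2$ and $\delta\in(0,1)$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and use the first two for linear maps as well. A dagger denotes the pseudo-inverse. The symbols $c,C,C'$ and $\lesssim$ refer to absolute constants.

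Let $P_U,P_V$ be the projectors onto the column and row spaces of $\Theta_\star$, and set
$$
P_\perp X=(I-P_U)X(I-P_V),\qquad P_\parallel=I-P_\perp .
$$
The tangent space $\mathcal T$ is the range of $P_\parallel$. Define
$$
S=(P_\parallel\Phi^*\Phi P_\parallel)^\dagger,\qquad \Gamma=P_\parallel(\Phi^*\Phi)^\dagger P_\parallel .
$$
Thus $\Gamma$ is the covariance of the tangent component of $\Phi^\dagger z$. As in [1], $\mu$ is the norm of the product of the orthogonal projectors onto $\Phi\mathcal T$ and $\Phi\mathcal T^\perp$, that is, the cosine of the smallest angle between these spaces.

**The Earlier Bound.** Let $\widehat\Theta_{\rm nuc}$ minimize $\|\Phi\Theta-z\|_2$ subject to $\|\Theta\|_*\le\|\Theta_\star\|_*$. Theorem 1 of [1] states that, with probability at least $1-2\delta$, its Frobenius error is at most
$$
\mathcal E:=\frac4{1-\mu}\sqrt{\operatorname{tr}S+2\|S\|_{\rm op}\log\tfrac{d_1d_2}\delta}
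+4\|\Phi P_\perp\|_{\rm op}\|S\|_{\rm op}\Big(\sqrt{d_1}+\sqrt{d_2}+\sqrt{2\log\tfrac1\delta}\Big).
\tag{3.1}
$$
This is finite only if $\mu<1$. It also presumes that $\Phi$ is injective on $\mathcal T$; for example, it vanishes at $\Phi=0$. We use (3.1) only as a benchmark.

**The Rate Function.** For $v,\tau>0$, let
$$
\Psi(r,v,\tau)=v+\min\{v\ell,\ m\tau\ell^3\},\qquad m=\min\{r,v/\tau\},\qquad \ell=\log(ed/m).
$$
For $v\le r\tau$ this equals $v+v\log(ed\tau/v)$, and for $v\ge r\tau$ we have $m=r$. Hence $\Psi$ is nondecreasing in $v$ and $\tau$. It is also homogeneous of degree one in $(v,\tau)$, and $\Psi(r,v,\tau)\lesssim v+r\tau\log^3(ed/r)$.

## 4 Estimation at the Tangent-Space Rate

Section 4.1 states the main result. Section 4.2 describes the estimator and the more general guarantee from which the main result follows.

### 4.1 Error Bound under Arbitrary Inputs

**Theorem 1.** *There is a randomized estimator $\widehat\Theta$, depending only on $(\Phi,z,\delta)$, with the following property. Suppose that $\Phi$ is injective on $\mathcal T$ and $\mu<1$. Then $\Gamma\preceq S/(1-\mu^2)$, and with probability at least $1-\delta$,*
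$$
\begin{aligned}
\|\widehat\Theta-\Theta_\star\|_F^2
&\lesssim\Psi(r,\operatorname{tr}\Gamma,\|\Gamma\|_{\rm op})+\|\Gamma\|_{\rm op}\log\tfrac d\delta\\
&\le\frac{\Psi(r,\operatorname{tr}S,\|S\|_{\rm op})+\|S\|_{\rm op}\log\frac d\delta}{1-\mu^2}.
\end{aligned}
\tag{4.1}
$$
*On the same event, $\|\widehat\Theta-\Theta_\star\|_F\lesssim\mathcal E$. The estimator is computed by polynomially many semidefinite programs and matrix decompositions of polynomial size.*

The bound (4.1) implies (1.1), and is also $\lesssim\operatorname{tr}S\cdot\log(d/\delta)/(1-\mu^2)$. The inputs off the tangent space enter only through the angle $\mu$. Suppose that $\mu\le1/2$ and $\operatorname{tr}S\ge r\log^3(ed/r)\|S\|_{\rm op}$. Then at fixed confidence the squared error is $O(\operatorname{tr}S)$, the order of the Cramér–Rao bound, whatever the singular values of $\Theta_\star$.

To compare with [7, 9], suppose that $\Phi$ is injective and let $W=\Phi^\dagger\eta$. The squared Frobenius rate of [7] corresponds to
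$$
r\max\{\|\mathbb EWW^\top\|_{\rm op},\|\mathbb EW^\top W\|_{\rm op}\}\log(d/\delta).
$$
Ours is at most $\operatorname{tr}\Gamma\cdot\log(d/\delta)$, and $\operatorname{tr}\Gamma\le\langle\mathbb EWW^\top,P_U\rangle+\langle\mathbb EW^\top W,P_V\rangle$. The worst directions are thus replaced by the true ones.

In vector regression with input Gram matrix $\Sigma$, the known-rank rate of [9] is $d+\log(1/\delta)$ times the sum of the $r$ largest eigenvalues of $\Sigma^{-1}$. Here $\operatorname{tr}\Gamma=r\operatorname{tr}\Sigma^{-1}+(d_1-r)\langle\Sigma^{-1},P_V\rangle$ and $\|\Gamma\|_{\rm op}\le\|\Sigma^{-1}\|_{\rm op}$, so (4.1) is never of larger order.

### 4.2 Estimation with Filtered Observations

A *filter* is a nonzero linear map $H:\mathbb R^N\to\mathbb R^{d_1\times d_2}$. Fix $\varepsilon=10^{-6}$; we have not optimized constants. For $r\le k\le\min\{d_1,d_2\}$, say that $H$ *resolves $\Theta_\star$ at rank $k$* if
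$$
\|P_\parallel(H\Phi X-X)\|_F\le\varepsilon\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le k .
\tag{4.2}
$$
Only the tangent component has to be reproduced, so $\Phi$ may annihilate other low-rank matrices. Let $v_H=\|P_\parallel H\|_F^2$ and $\tau_H=\|H\|_{\rm op}^2$.

**Theorem 2.** *Run Algorithm 1 with a finite family $\mathcal H$ of filters and a rank bound $k\ge r$. If $H\in\mathcal H$ resolves $\Theta_\star$ at rank $k$, then with probability at least $1-\delta$,*
$$
\|\widehat\Theta-\Theta_\star\|_F^2\lesssim\min\big\{\Psi(r,v_H,\tau_H),\ \|H\|_F^2\big\}+\tau_H\log\frac{d|\mathcal H|}{\delta}.
$$

For Theorem 1 we take $k=\min\{d_1,d_2\}$ and the nonzero filters $\mathbf 1\{\Phi^*\Phi\ge\lambda\}\,\Phi^\dagger$, $\lambda>0$, where $\mathbf 1\{\cdot\}$ denotes a spectral projector. There are at most $d_1d_2$ of them.

Theorem 2 also applies when $\mu=1$. For example, inputs with independent standard Gaussian entries have $\mu=1$ almost surely if $N\le(d_1-r)(d_2-r)$. Suppose $N\ge Cd(k+\log^3(d/\delta))$. Then with high probability $\Phi/\sqrt N$ has isometry constant at most $\varepsilon$ at rank $3k$ [3, Theorem 2.3], and $\|\Phi\|_{\rm op}^2\lesssim N+d^2$. By polarization, $H=\Phi^*/N$ satisfies (4.2), with $v_H\le2rd/N$ and $\tau_H\lesssim1/N+d^2/N^2$. Theorem 2 with $\mathcal H=\{H\}$ then recovers the known rate $(rd+\log(1/\delta))/N$.

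We now define the ingredients of the algorithm.

**Independent Copies.** Set $y^{(0)}=z$. For $t\ge1$, draw $g^{(t)}\sim\mathcal N(0,2^{t-1}I)$ and set $z^{(t)}=y^{(t-1)}+g^{(t)}$ and $y^{(t)}=y^{(t-1)}-g^{(t)}$. These two Gaussian vectors are uncorrelated. By induction,
$$
z^{(t)}=\Phi\Theta_\star+2^{t/2}\eta^{(t)}
$$
with independent standard Gaussian vectors $\eta^{(1)},\eta^{(2)},\dots$

**Runs.** A run is a triple $(H,s,v)$ with $H\in\mathcal H$, $s\in\{1,\dots,k\}$ and $v\in\{\tau,2\tau,\dots,d_1d_2\tau\}$, where $\tau=\tau_H$. There are $M=|\mathcal H|kd_1d_2$ runs. With an absolute constant $C_0$ fixed in Lemma A.6, put
$$
\Lambda=\log(4M^2/\delta),\qquad w^2=\min\{\Psi(s,v,\tau),\|H\|_F^2\}+\tau\Lambda,\qquad \rho_t=C_02^tw .
$$
Let $B=H\Phi-I$ and $W=H\eta$. The matrices $L_1=\mathbb EWW^\top$ and $L_2=\mathbb EW^\top W$ can be computed from $H$.

**Well-Measured Subspaces.** Let $\mathcal F_1$ be the set of symmetric $d_1\times d_1$ matrices $P$ with
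$$
0\preceq P\preceq I,\quad \operatorname{tr}P\le s,\quad \langle L_1,P\rangle\le v,\quad \|P^{1/2}B(X)\|_F^2\le\varepsilon^2\|X\|_F^2\ \text{ whenever }\operatorname{rank}X\le k .
$$
Define $\mathcal F_2$ likewise in dimension $d_2$, using $L_2$ and $B(X)P^{1/2}$.

Let $J=\lfloor\log_4s\rfloor$. Let $\mathcal C$ be the set of matrices $X=\sum_{j=0}^J2^{-j}X_j$ for which there are $P_j,Q_j$ with
$$
\begin{gathered}
R_j:=\begin{pmatrix}P_j&X_j\\X_j^\top&Q_j\end{pmatrix}\succeq0,\qquad \sum_jP_j\in\mathcal F_1,\qquad\sum_jQ_j\in\mathcal F_2,\\
\sum_j4^{-j}\operatorname{tr}P_j\le8,\qquad\sum_j4^{-j}\operatorname{tr}Q_j\le8 .
\end{gathered}
\tag{4.3}
$$
All three sets are compact and convex and contain $0$. Given projectors $\hat P_1,\hat P_2$, write $\hat P_\perp X=(I-\hat P_1)X(I-\hat P_2)$ and $\hat P_\parallel=I-\hat P_\perp$. Euclidean projection is denoted by $\operatorname{Proj}$.

**Algorithm 1 (Filtered Low-Rank Estimation).**

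1. For each run, start from $\Theta=0$, $\hat P_1=0$, $\hat P_2=0$. Let $t_0\ge2$ be the least integer with $\rho_{t_0}\ge4\|Hz^{(2)}\|_F$. For $t=t_0,t_0-1,\dots,3$:
   - *Update.* Set $G=H(z^{(t)}-\Phi\Theta)$ and $Z=\Theta+\hat P_\parallel G+\operatorname{Proj}_{50\rho_t\hat P_\perp\mathcal C}(\hat P_\perp G)$.
   - *Round.* Let $P$ maximize $\langle P,ZZ^\top\rangle$ over $\mathcal F_1$, and let $Q$ maximize $\langle Q,Z^\top Z\rangle$ over $\mathcal F_2$. Set $\hat P_1=\mathbf 1\{P\ge\frac12\}$, $\hat P_2=\mathbf 1\{Q\ge\frac12\}$ and $\Theta=\hat P_1Z\hat P_2$.
2. Let run $i$ have filter $H_i$ and final state $\Theta_i,\hat P_1^{i},\hat P_2^{i}$. For each pair $i,j$, put $D=\Theta_j-\Theta_i$, $y=2z^{(1)}-\Phi(\Theta_i+\Theta_j)$ and
$$
T_{ij}=\langle\hat P_1^iD,H_iy\rangle+\langle(I-\hat P_1^i)D,H_jy\rangle .
$$
3. Let $\pi_i=64\tau_{H_i}\Lambda$. Return the $\Theta_i$ that minimizes the score $\pi_i+\max_j(T_{ij}-\pi_j)$.

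When $k=\min\{d_1,d_2\}$, the last constraint in $\mathcal F_i$ is a linear matrix inequality of size $d_1d_2$. Each iteration then solves three semidefinite programs. Since $w\ge\sqrt\tau$, a run has $O(\log(2+\|z^{(2)}\|_2))$ iterations, and Theorem 1 uses at most $d^5$ runs. For smaller $k$ the programs are still convex, but we do not claim that they are tractable.

## 5 Lower Bounds

### 5.1 Arbitrary Estimators

The Cramér–Rao bound contains neither $\mu$ nor a logarithm. In finite samples both are needed.

**Theorem 3.** *Let $d_1=d_2=p$ and $\mu_0\in[0,1)$. Take integers $1\le r\le p/2$ and $1\le q\le p/8$, and let $m=\min\{r,q\}$. There are a design $\Phi$ and a finite set of rank-$r$ matrices, all with the same singular values, such that:*

1. *At every matrix in the set, $\Phi$ is injective on $\mathcal T$, $\mu\le\mu_0$, $\operatorname{tr}S\le4q$ and $\|S\|_{\rm op}\le2$.*
2. *For every estimator, possibly randomized, there is a $\Theta_\star$ in the set at which, with probability at least $1/7$,*
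$$
\|\widehat\Theta-\Theta_\star\|_F^2\ge c\,\frac{q+m\log(ep/m)}{1-\mu_0^2}.
$$

At fixed confidence this matches (4.1) up to a constant if $q\le r$ or $q\ge r\log^3(ep/r)$. Between these ranges the gap is at most a factor of order $\log(ep/r)$. The lower bound applies even to estimators that know $r$ and $\|\Theta_\star\|_*$.

### 5.2 The Nuclear-Norm Estimator

Let $d_1=d_2=p$ and $\Theta_\star=p\operatorname{diag}(I_r,0)$. Measure each entry once, with gain $\omega\ge0$ in the lower-right $(p-r)\times(p-r)$ block and gain $1$ elsewhere. Then $\mu=0$ and $S=P_\parallel$. At fixed confidence, Theorem 1 gives error $O(\sqrt{rp})$ for every $\omega$.

**Theorem 4.** *In this example let $r=o(p)$ and $\omega=\sqrt{p/r}$. Then $\|\widehat\Theta_{\rm nuc}-\Theta_\star\|_F\ge p/9$ with probability tending to one as $p\to\infty$.*

For $r=1$ the squared errors of the two estimators differ by a factor at least of order $p$.

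For $r=\lceil\sqrt p\rceil$ we have $\mathcal E=O(p^{3/4})$, so Theorem 1 of [1] does not hold as stated. Lemma A.1 there bounds $-\langle\Delta,UV^\top\rangle$ by $\|P_\parallel\Delta\|_F$, where $U,V$ hold the singular vectors of $\Theta_\star$. This omits the factor $\|UV^\top\|_F=\sqrt r$. Our Theorem 1 shows that the accuracy $\mathcal E$ is nevertheless attainable up to a constant.

## 6 Discussion

We have shown that the Fisher information on the tangent space, together with one angle, controls the error of a computable estimator in finite samples. The result has three limitations. First, the upper and lower bounds differ by a logarithm in an intermediate range, and Theorem 3 covers only $q\le p/8$. Second, the constants and the semidefinite programs are large, so a practical version remains to be found. Third, the noise is Gaussian with known variance and the inputs are fixed. In an active experiment our bounds apply to each batch conditionally on the past, but we do not analyze the pooling of adaptively collected batches.

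## A Proof of Theorem 2

We show that a run with the right parameters halves its error bound at each iteration. We then show that the final selection does nearly as well as that run.

We start with two facts that hold in every run. If $0\preceq P'\preceq P\in\mathcal F_i$, then $P'\in\mathcal F_i$. Since $\mathbf 1\{P\ge\frac12\}\preceq2P$, every state of the algorithm satisfies
$$
\Theta=\hat P_1\Theta\hat P_2,\qquad \tfrac12\hat P_i\in\mathcal F_i,\qquad \operatorname{rank}\Theta\le2k .
\tag{A.1}
$$
Also, a matrix $X$ of rank at most $jk$ is a sum of $j$ mutually orthogonal matrices of rank at most $k$. For such $X$,
$$
\|P^{1/2}B(X)\|_F\le\varepsilon\sqrt j\,\|X\|_F\qquad(P\in\mathcal F_1),
\tag{A.2}
$$
and likewise for $\mathcal F_2$.

Call a run *valid* if $H$ resolves $\Theta_\star$ at rank $k$, $s=r$ and $v\ge v_H$. For every $Y$, both $\|P_UY\|_F$ and $\|YP_V\|_F$ are at most $\|P_\parallel Y\|_F$. Applying this to $Y=W$ and $Y=B(X)$ shows that $P_U\in\mathcal F_1$ and $P_V\in\mathcal F_2$ in a valid run.

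**Lemma A.1.** *In a valid run, rounding gives $\|\hat P_1Z\hat P_2-\Theta_\star\|_F\le3\|Z-\Theta_\star\|_F$.*

*Proof.* We have $I-\hat P_1\preceq2(I-P)$. By optimality of $P$,
$$
\|(I-\hat P_1)Z\|_F^2\le2\langle I-P,ZZ^\top\rangle\le2\|(I-P_U)Z\|_F^2\le2\|Z-\Theta_\star\|_F^2 .
$$
The same bound holds for $\|Z(I-\hat P_2)\|_F^2$. Hence
$$
\|Z-\hat P_1Z\hat P_2\|_F^2=\|(I-\hat P_1)Z\|_F^2+\|\hat P_1Z(I-\hat P_2)\|_F^2\le4\|Z-\Theta_\star\|_F^2 .
$$
The triangle inequality finishes the proof. ∎

The next lemma is the reason no signal-strength condition is needed. The part of the error that the current subspaces miss is well approximated using a matrix on the true subspaces, and the norm of that matrix is controlled by the error.

**Lemma A.2.** *Let $\Theta=\hat P_1\Theta\hat P_2$, $\Delta=\Theta_\star-\Theta$ and $a>0$. There is $X=P_UXP_V$ with $\|X\|_F\le\|\Delta\|_F/a$ and $\|\hat P_\perp(\Delta-X)\|_F\le2a\|\Delta\|_F$.*

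*Proof.* Write $\bar P_i=I-\hat P_i$, so that $\bar P_1\Theta_\star=\bar P_1\Delta$ and $\Theta_\star\bar P_2=\Delta\bar P_2$. Set
$$
K_1=P_U\bar P_1P_U,\quad K_2=P_V\bar P_2P_V,\quad E_i=\mathbf 1\{K_i>a^2\},\quad X=E_1\Theta_\star E_2 .
$$
Since $a^2E_1\preceq E_1K_1E_1\preceq K_1$,
$$
a\|E_1\Theta_\star\|_F\le\|\bar P_1E_1\Theta_\star\|_F\le\|\bar P_1\Theta_\star\|_F\le\|\Delta\|_F .
$$
This gives the bound on $\|X\|_F$. Next,
$$
\hat P_\perp(\Delta-X)=\big[\bar P_1(P_U-E_1)\big]\Theta_\star\bar P_2+\bar P_1E_1\Theta_\star\big[(P_V-E_2)\bar P_2\big].
$$
By the definition of $E_i$, each bracket has operator norm at most $a$. The other factor in each term has Frobenius norm at most $\|\Delta\|_F$. ∎

Changing the signs of all the $X_j$ preserves (4.3), so $\mathcal C$ is symmetric. Thus $h(Y)=\max_{X\in\mathcal C}\langle X,Y\rangle$ is a seminorm.

**Lemma A.3.** *For every $Y$,*
$$
h(Y)\le\sqrt8\max_{P\in\mathcal F_1}\|P^{1/2}Y\|_F\le3\|Y\|_F .
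$$
*In particular, $\|X\|_F\le3$ on $\mathcal C$. In a valid run, $\mathcal C$ contains every $X=P_UXP_V$ with $\|X\|_F\le1$.*

*Proof.* Let $X\in\mathcal C$. Since $R_j\succeq0$, we can write $X_j=P_j^{1/2}O_jQ_j^{1/2}$ with $\|O_j\|_{\rm op}\le1$. Two applications of Cauchy–Schwarz give
$$
\langle X,Y\rangle\le\sum_j2^{-j}\|P_j^{1/2}Y\|_F\sqrt{\operatorname{tr}Q_j}\le\sqrt8\,\Big\|\Big(\sum_jP_j\Big)^{1/2}Y\Big\|_F .
$$

For the last claim, take a singular value decomposition $X=\sum_ix_ia_ib_i^\top$ with at most $s$ terms and $0<x_i\le1$. For $j<J$ let $I_j=\{i:2^{-j-1}<x_i\le2^{-j}\}$, and let $I_J$ hold the remaining indices. Put
$$
P_j=\sum_{i\in I_j}a_ia_i^\top,\qquad Q_j=\sum_{i\in I_j}b_ib_i^\top,\qquad X_j=2^j\sum_{i\in I_j}x_ia_ib_i^\top .
$$
Then $R_j\succeq0$, $\sum_jP_j\preceq P_U$ and $\sum_jQ_j\preceq P_V$. Finally, $\sum_j4^{-j}|I_j|\le4\|X\|_F^2+4^{-J}s\le8$. ∎

We now bound $\mathbb Eh(W)$, using the following published moment bounds. Let $Y$ be a centered symmetric $d\times d$ matrix with jointly Gaussian entries. Let $\sigma^2=\|\mathbb EY^2\|_{\rm op}$, and let $\nu^2$ be the operator norm of the covariance matrix of its entries. For every integer $p\ge1$,
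$$
\big(d^{-1}\mathbb E\operatorname{tr}Y^{2p}\big)^{1/2p}\le\min\big\{\sqrt{2p}\,\sigma,\ \ 2\sigma+2p^{3/4}\sqrt{\sigma\nu}\big\}.
\tag{A.3}
$$
The first bound is the noncommutative Khintchine inequality [17]. The second is Theorem 2.7 with Lemma 2.5 of [18].

Let $\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and $\mathcal L=\mathbb E\mathcal W^2=\operatorname{diag}(L_1,L_2)$. A subscript $+$ denotes the positive part of a symmetric matrix.

**Lemma A.4.** *Let $\theta>0$, $b\ge64/\theta$ and $\gamma=\max\{\theta,(\theta/\tau)^{1/3}\}$. Then*
$$
\mathbb E\operatorname{tr}(\mathcal W-\theta\mathcal L-bI)_+\le256\,d\,\theta^{-1}e^{-\gamma b/64}.
$$

*Proof.* For $x\ge b$, let $n(x)$ count the eigenvalues of $\mathcal W-\theta\mathcal L$ above $x$. Put $D=(I+\theta\mathcal L/x)^{-1/2}$ and $Y=D\mathcal WD$. Then
$$
D(\mathcal W-\theta\mathcal L-xI)D=Y-xI .
$$
By Sylvester's law of inertia, $n(x)$ also counts the eigenvalues of $Y$ above $x$.

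Since $D\preceq I$, we have $\mathbb EY^2\preceq D\mathcal LD\preceq(x/\theta)I$ and $\nu^2\le2\tau$. The right side of (A.3), divided by $x$, is therefore at most
$$
\min\Big\{\sqrt{\frac{2p}{\theta x}},\ \ \frac2{\sqrt{\theta x}}+2\Big(\frac{2p^3\tau}{\theta x^3}\Big)^{1/4}\Big\}.
$$
Take $p=\lfloor\gamma x/64\rfloor\ge1$. If $\gamma=\theta$, the first entry is below $1/2$. Otherwise the second is at most $1/4+2\cdot2^{-17/4}<1/2$. Hence
$$
\mathbb En(x)\le x^{-2p}\,\mathbb E\operatorname{tr}Y^{2p}\le d\,4^{-p}\le4d\,e^{-\gamma x/64}.
$$
The trace in the statement equals $\int_b^\infty n(x)\,dx$. Integrate and use $\gamma\ge\theta$. ∎

**Lemma A.5.** $\mathbb Eh(W)\lesssim\min\{\sqrt{\Psi(s,v,\tau)},\ \|H\|_F\}$.

*Proof.* The second bound follows from $h(W)\le3\|W\|_F$. For the first, let $\psi=\sqrt{\Psi(s,v,\tau)}$, with the associated $m$ and $\ell$, so that $\psi^2\ge v$. Set
$$
\theta_j=2^j\psi/v,\qquad b_j=128\cdot2^{-j}\psi,\qquad \Xi_j=\operatorname{tr}(\mathcal W-\theta_j\mathcal L-b_jI)_+ .
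$$
In (4.3) we have $0\preceq R_j\preceq2\operatorname{diag}(P_j,Q_j)\preceq2I$. Therefore
$$
2\langle W,X_j\rangle=\langle\mathcal W,R_j\rangle\le\theta_j\langle\mathcal L,R_j\rangle+b_j\operatorname{tr}R_j+2\Xi_j .
$$
Multiply by $2^{-j-1}$ and sum over $j$. Since $\sum_j\langle\mathcal L,R_j\rangle\le2v$ and $\sum_j4^{-j}\operatorname{tr}R_j\le16$, we obtain
$$
h(W)\le1025\,\psi+\sum_j2^{-j}\Xi_j .
$$
As $\theta_jb_j\ge128$, Lemma A.4 gives
$$
\sum_j2^{-j}\mathbb E\Xi_j\le256\,\frac v\psi\sum_{j=0}^J\frac d{4^j}e^{-2\zeta_j},\qquad
\zeta_j=\max\Big\{\frac{\psi^2}v,\Big(\frac{\psi^4}{4^jv\tau}\Big)^{1/3}\Big\}.
$$

We bound $\zeta_j$ from below in two ways. Put $x_j=m/4^j$. Since $\psi^4/(v\tau)\ge v/\tau\ge m$, we have $\zeta_j\ge x_j^{1/3}$. We also have $\zeta_j\ge\ell$. Indeed, if $v\ell\le m\tau\ell^3$, then $\psi^2/v\ge\ell$. Otherwise $v>m\tau$, so $m=s\ge4^j$ and $\psi^4\ge v\cdot s\tau\ell^3$.

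It follows that $d\,4^{-j}e^{-2\zeta_j}\le x_j\exp(-x_j^{1/3})$. The $x_j$ form a geometric sequence of ratio $1/4$, so these terms sum to at most an absolute constant. Since $v/\psi\le\psi$, the proof is complete. ∎

**Lemma A.6.** *If the absolute constant $C_0$ is large enough, then the output of a valid run is within $4C_0w$ of $\Theta_\star$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* We use Gaussian concentration: a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $K\sqrt{2x}$ with probability at most $e^{-x}$. Write $W_t=H\eta^{(t)}$.

*Initialization.* We have $P_\parallel Hz^{(2)}=\Theta_\star+P_\parallel B(\Theta_\star)+2P_\parallel W_2$ and $v_H\le w^2$. With probability at least $1-e^{-\Lambda}$,
$$
2\|P_\parallel W_2\|_F\le2w+2\sqrt{2\tau\Lambda}\le5w\le\rho_{t_0}/4 .
$$
By (4.2), $(1-\varepsilon)\|\Theta_\star\|_F\le\rho_{t_0}/2$ on this event. So the initial error is at most $\rho_{t_0}$.

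*Noise and bias in one iteration.* Condition on $z^{(2)}$ and on all $z^{(t')}$ with $t'>t$. This fixes the state before iteration $t$, and $W_t$ is independent of it. Write $\rho=\rho_t$ and $\Delta=\Theta_\star-\Theta$, and suppose $\|\Delta\|_F\le\rho$. Then
$$
G=\Delta+E,\qquad E=B(\Delta)+2^{t/2}W_t .
$$
Define the seminorm $\xi(Y)=h(Y)+3\|\hat P_\parallel Y\|_F$, and note that $\|\hat P_\parallel Y\|_F^2\le\|\hat P_1Y\|_F^2+\|Y\hat P_2\|_F^2$.

Since $\operatorname{rank}\Delta\le3k$, Lemma A.3 with (A.1) and (A.2) gives
$$
\xi(B(\Delta))\le(\sqrt{24}+3\sqrt{12})\,\varepsilon\rho\le16\varepsilon\rho .
$$
By (A.1), $\mathbb E\|\hat P_\parallel W_t\|_F^2\le\min\{4v,\|H\|_F^2\}$. With Lemma A.5 this gives $\mathbb E\xi(W_t)\le Cw$. The map $\eta\mapsto\xi(H\eta)$ is $6\sqrt\tau$-Lipschitz. So with probability at least $1-e^{-\Lambda-t}$,
$$
2^{t/2}\xi(W_t)\le2^{t/2}\big(Cw+6\sqrt{2\tau(\Lambda+t)}\big)\le C'2^tw .
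$$
Fix $C_0\ge\max\{5,C'/\varepsilon\}$. On this event $\xi(E)\le17\varepsilon\rho$.

*Contraction.* Let $\mathcal D=50\rho\,\hat P_\perp\mathcal C$. Lemma A.2 with $a=1/50$ and Lemma A.3 provide $D_0\in\mathcal D$ with $\|\hat P_\perp\Delta-D_0\|_F\le\rho/25$. Let $D_1=\operatorname{Proj}_{\mathcal D}(D_0+\hat P_\perp E)$. For $X\in\mathcal C$,
$$
|\langle\hat P_\perp E,\hat P_\perp X\rangle|=|\langle E,X\rangle-\langle\hat P_\parallel E,X\rangle|\le\xi(E).
$$
The optimality condition for the projection therefore gives
$$
\|D_1-D_0\|_F^2\le\langle\hat P_\perp E,D_1-D_0\rangle\le100\rho\,\xi(E)\le1700\,\varepsilon\rho^2 .
$$
Projection is nonexpansive, so $\|\operatorname{Proj}_{\mathcal D}(\hat P_\perp G)-D_1\|_F\le\rho/25$. Now $Z-\Theta_\star=\hat P_\parallel E+\operatorname{Proj}_{\mathcal D}(\hat P_\perp G)-\hat P_\perp\Delta$, and hence
$$
\|Z-\Theta_\star\|_F\le\Big(6\varepsilon+\frac2{25}+\sqrt{1700\,\varepsilon}\Big)\rho\le\frac\rho6 .
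$$
By Lemma A.1, the new iterate has error at most $\rho/2=\rho_{t-1}$.

By induction, the final error is at most $\rho_2=4C_0w$. The total failure probability is at most $e^{-\Lambda}(1+\sum_{t\ge3}e^{-t})\le2e^{-\Lambda}$. ∎

**Lemma A.7.** *Let $e_i=\|\Theta_i-\Theta_\star\|_F$. With probability at least $1-2M^2e^{-\Lambda}$, the output of Algorithm 1 satisfies $\|\widehat\Theta-\Theta_\star\|_F^2\le\min_i(6e_i^2+8\pi_i)$.*

*Proof.* Condition on the final states of all runs, which are independent of $z^{(1)}$. Fix $i,j$ and let $X=\hat P_1^iD$ and $X'=D-X$. By (A.1), $X'=(I-\hat P_1^i)\Theta_j$, so $X'=X'\hat P_2^j$. Both $X$ and $X'$ have norm at most $e_i+e_j$.

Let $Y=2\Theta_\star-\Theta_i-\Theta_j$. It has rank at most $5k$ and norm at most $e_i+e_j$. Also $\langle D,Y\rangle=e_i^2-e_j^2$ and $y=\Phi Y+2\sqrt2\,\eta^{(1)}$. With $B_i=H_i\Phi-I$,
$$
T_{ij}-(e_i^2-e_j^2)=\langle X,\hat P_1^iB_i(Y)\rangle+\langle X',B_j(Y)\hat P_2^j\rangle+2\sqrt2\,\langle H_i^*X+H_j^*X',\eta^{(1)}\rangle .
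$$
By (A.1) and (A.2), which hold whether or not the runs are valid, the first two terms total at most $2\sqrt{10}\,\varepsilon(e_i+e_j)^2$ in absolute value. With probability at least $1-2e^{-\Lambda}$, the absolute value of the last term is at most
$$
4(e_i+e_j)\big(\sqrt{\tau_{H_i}}+\sqrt{\tau_{H_j}}\big)\sqrt\Lambda\le\tfrac18(e_i+e_j)^2+\pi_i+\pi_j .
$$
A union bound gives, for all pairs,
$$
|T_{ij}-(e_i^2-e_j^2)|\le\tfrac12(e_i^2+e_j^2)+\pi_i+\pi_j .
$$
On this event the score of any run $i$ is at most $\frac32e_i^2+2\pi_i$. The score of the selected run $\hat\imath$ is at least
$$
\pi_{\hat\imath}+T_{\hat\imath i}-\pi_i\ge\tfrac12e_{\hat\imath}^2-\tfrac32e_i^2-2\pi_i .
$$
Comparing the two scores proves the claim. ∎

To prove Theorem 2, take the run with the given $H$, with $s=r$, and with $v$ the least grid value that is at least $v_H$. This value exists because $v_H\le d_1d_2\tau_H$. The run is valid and $v\le\max\{\tau_H,2v_H\}$. By monotonicity and homogeneity,
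$$
\Psi(r,v,\tau_H)\le2\Psi(r,v_H,\tau_H)+\tau_H(1+\log(ed)).
$$
Now combine Lemmas A.6 and A.7. The failure probability is at most $4M^2e^{-\Lambda}=\delta$, and $\Lambda\lesssim\log(d|\mathcal H|/\delta)$. ∎

## B Proof of Theorem 1

We show that one of the spectral cut-off filters resolves $\Theta_\star$. Write $A=\Phi^*\Phi$ and $\kappa=(1-\mu^2)^{-1}$.

**Comparing $\Gamma$ and $S$.** Since $x^2+y^2-2\mu xy\ge(1-\mu^2)x^2$, every matrix $Y$ satisfies $\|\Phi P_\parallel Y\|_2^2\le\kappa\|\Phi Y\|_2^2$. The operator $S$ is invertible on $\mathcal T$. So for $X\in\mathcal T$, Cauchy–Schwarz gives
$$
\langle X,Y\rangle^2\le\langle X,SX\rangle\|\Phi P_\parallel Y\|_2^2\le\kappa\langle X,SX\rangle\|\Phi Y\|_2^2 .
$$
Taking $Y\in\ker\Phi$ shows that $\mathcal T\subseteq\operatorname{range}A$. Taking $Y=A^\dagger X$ shows that $\Gamma\preceq\kappa S$.

**The Filter.** Let $\lambda=\varepsilon^2/\|\Gamma\|_{\rm op}$, $\Pi=\mathbf 1\{A\ge\lambda\}$ and $H=\Pi\Phi^\dagger$. Then $H\Phi=\Pi$ and $HH^*=\Pi A^\dagger$. For $X\in\mathcal T\subseteq\operatorname{range}A$,
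$$
\|(I-\Pi)X\|_F^2\le\lambda\langle X,A^\dagger X\rangle\le\varepsilon^2\|X\|_F^2 .
$$
Taking adjoints gives $\|P_\parallel(\Pi-I)\|_{\rm op}\le\varepsilon$. So $H$ is nonzero and resolves $\Theta_\star$ at every rank. Moreover $v_H\le\operatorname{tr}\Gamma$ and $\tau_H\le\varepsilon^{-2}\|\Gamma\|_{\rm op}$. Theorem 2, with the monotonicity and homogeneity of $\Psi$, gives (4.1).

**Comparison with $\mathcal E$.** Let $b=\|\Phi P_\perp\|_{\rm op}^2$. Since $\kappa\le(1-\mu)^{-1}$ and $d\le2d_1d_2$,
$$
\mathcal E^2\gtrsim\kappa^2\big(\operatorname{tr}S+\|S\|_{\rm op}\log\tfrac d\delta\big)+b\,\|S\|_{\rm op}^2\,d .
$$
The logarithmic term in Theorem 2 is therefore $\lesssim\mathcal E^2$. For the other term we consider two cases.

Suppose $b<\lambda$. Then the range of $\Pi$ meets $\mathcal T^\perp$ only in $0$, so $\operatorname{rank}\Pi\le\dim\mathcal T$. The number $\|H\|_F^2=\operatorname{tr}(\Pi A^\dagger)$ is the sum of the $\operatorname{rank}\Pi$ smallest eigenvalues of $A^\dagger$ on $\operatorname{range}A$. Since $\mathcal T\subseteq\operatorname{range}A$, Ky Fan's principle gives $\|H\|_F^2\le\operatorname{tr}\Gamma\le\kappa\operatorname{tr}S\lesssim\mathcal E^2$.

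Suppose $b\ge\lambda$. Then $b\|S\|_{\rm op}^2d\ge\varepsilon^2\|S\|_{\rm op}d/\kappa$. Let $m,\ell$ be as in $\Psi(r,\operatorname{tr}S,\|S\|_{\rm op})$. If $\ell\le\kappa$, then $\kappa\ell\operatorname{tr}S\le\kappa^2\operatorname{tr}S$. If $\ell>\kappa$, then
$$
\kappa m\ell^3\|S\|_{\rm op}\le m\ell^5\|S\|_{\rm op}/\kappa\lesssim\|S\|_{\rm op}d/\kappa ,
$$
because $x\log^5(e/x)$ is bounded on $(0,1]$. Either way the right side of (4.1) is $\lesssim\mathcal E^2$.

The computational claim was verified in Section 4.2. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

We build a design in which some measurements determine every tangent space well, yet take the same values on many separated matrices.

**The Design.** Let $n=\lfloor q/m\rfloor$ and $b=\lfloor p/(2mn)\rfloor\ge4$. Place $mb$ disjoint $n\times n$ blocks along the diagonal, in $m$ groups of $b$. They use at most $p/2$ coordinates. Write $X_{g,a}$ for block $a$ of group $g$. Split $X=X^{\rm in}+X^{\rm out}$ into the entries inside and outside the blocks.

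With $\alpha=\mu_0^2/2$ and $\beta=1-\mu_0^2$, the design measures every entry of
$$
\sqrt\beta\,X_{g,a},\qquad \tfrac{\sqrt\alpha}2\big(X_{g,a}-X_{g,a}^\top\big),\qquad \sqrt{\alpha n}\sum_a\operatorname{diag}(X_{g,a}),\qquad p\,X^{\rm out}.
$$

**The Matrices.** Let $\mathcal U\subset\{\pm n^{-1/2}\}^n$ be a maximal set with $|\langle u,u'\rangle|\le1/2$ for distinct members. Maximality and Hoeffding's inequality give $|\mathcal U|\ge\max\{1,e^{n/8}/2\}$. Put $R=b|\mathcal U|\ge4$ and $\lambda^2=(\log R)/(4\beta)$.

In each group, choose one block and one $u\in\mathcal U$. Set that block to $\lambda uu^\top$ and the other blocks of the group to zero. Add $r-m$ fixed diagonal entries equal to $1$ outside the blocks. The resulting matrices have rank $r$ and common singular values.

**Proof of Part 1.** The projector $P_U=P_V$ is block diagonal, so $P_\parallel$ commutes with $X\mapsto X^{\rm in}$. A tangent matrix vanishes on the unchosen blocks. On a chosen block it has the form $ux^\top+yu^\top$, whose symmetric part is $Y=uf^\top+fu^\top$ with $f=(x+y)/2$. We have
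$$
n\|\operatorname{diag}Y\|_2^2=4\|f\|_2^2,\qquad 2\|f\|_2^2\le\|Y\|_F^2\le4\|f\|_2^2 .
$$
Since $\alpha+\beta\ge1/2$ and $2\alpha+\beta=1$, every $X\in\mathcal T$ satisfies
$$
\tfrac12\|X^{\rm in}\|_F^2+p^2\|X^{\rm out}\|_F^2\le\|\Phi X\|_2^2\le\|X^{\rm in}\|_F^2+p^2\|X^{\rm out}\|_F^2 .
$$
The part of $\mathcal T$ inside the blocks has dimension $m(2n-1)$. So $\Phi$ is injective on $\mathcal T$, $\|S\|_{\rm op}\le2$, and $\operatorname{tr}S\le2m(2n-1)+1\le4q$.

For an arbitrary matrix $X$,
$$
\|\Phi X\|_2^2\ge\beta\|X^{\rm in}\|_F^2+p^2\|X^{\rm out}\|_F^2\ge\beta\|\Phi P_\parallel X\|_2^2 .
$$
Thus every unit vector of $\Phi\mathcal T$ is at distance at least $\sqrt\beta$ from $\Phi\mathcal T^\perp$. This means $\mu\le\mu_0$.

**Proof of Part 2.** Draw the choices in the $m$ groups independently and uniformly. Only the first family of measurements depends on them. Within a group, the $R$ alternatives have pairwise squared distances in $[\frac32\lambda^2,2\lambda^2]$. Their pairwise Kullback–Leibler divergences are therefore at most $\beta\lambda^2=\frac14\log R$.

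Decode each group by the alternative nearest to $\widehat\Theta$ on the blocks of that group. By Fano's inequality, each decoding is wrong with probability at least $1-\frac14-\frac{\log2}{\log R}\ge\frac14$. The number of wrong groups is at most $m$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/7$.

Each wrong group contributes at least $\frac38\lambda^2$ to the squared error. So with probability at least $1/7$ the squared error is $\gtrsim m\log R/\beta$. This holds on average over the set, and hence at some member of it.

Finally, $\log R\ge\frac12\log b+n/8$ and $b\ge p/(4mn)$, so $\log R\gtrsim n+\log(ep/m)$. Since $mn\ge q/2$, the claim follows. ∎

### C.2 Proof of Theorem 4

Identify $\eta$ with a $p\times p$ matrix, so that $\Phi=P_\parallel+\omega P_\perp$. Write $\eta_\parallel=P_\parallel\eta$ and $\eta_\perp=P_\perp\eta$. With probability tending to one,
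$$
\|\eta_\perp\|_F=(1+o(1))p,\qquad \|\eta_\perp\|_{\rm op}\le(2+o(1))\sqrt p,\qquad \|\eta_\parallel\|_F=o(p).
$$
The error $\widehat\Delta=\widehat\Theta_{\rm nuc}-\Theta_\star$ maximizes $F(\Delta)=2\langle\eta,\Phi\Delta\rangle-\|\Phi\Delta\|_F^2$ subject to $\|\Theta_\star+\Delta\|_*\le rp$.

We first exhibit a feasible point with a large value. Let $E=\operatorname{diag}(I_r,0)$ and
$$
\Delta_0=\frac{\eta_\perp}{2\omega}-xE,\qquad x=\frac{\|\eta_\perp\|_*}{2\omega r}.
$$
Since $\|\eta_\perp\|_*\le\sqrt p\,\|\eta_\perp\|_F$ and $\omega\sqrt r=\sqrt p$, we have $x\sqrt r\le\|\eta_\perp\|_F/2$. In particular $x\le p$, so $\|\Theta_\star+\Delta_0\|_*=r(p-x)+rx=rp$. Therefore
$$
F(\widehat\Delta)\ge F(\Delta_0)\ge\tfrac34\|\eta_\perp\|_F^2-x^2r-2x\sqrt r\,\|\eta_\parallel\|_F\ge\big(\tfrac12-o(1)\big)p^2 .
$$

On the other hand, $\|\Theta_\star+\Delta\|_*\ge rp+\langle E,\Delta\rangle+\|P_\perp\Delta\|_*$ for every $\Delta$. Feasibility thus implies $\|P_\perp\widehat\Delta\|_*\le\sqrt r\,\|\widehat\Delta\|_F$, and
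$$
F(\widehat\Delta)\le2\big(\|\eta_\parallel\|_F+\omega\sqrt r\,\|\eta_\perp\|_{\rm op}\big)\|\widehat\Delta\|_F\le(4+o(1))\,p\,\|\widehat\Delta\|_F .
$$
Together the two bounds give $\|\widehat\Delta\|_F\ge(\frac18-o(1))\,p$. ∎
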